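# A Short Proof of the Integrality Gap Bound for the Multi-survivable Network Design Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-survivable network design problem we are given a complete graph with non-negative edge costs and a non-negative integer requirement $r_i$ at each vertex, at least two of which are positive. We must buy edges, with repetition allowed, so that any two vertices $i,j$ are joined by $r_{ij}=\min\{r_i,r_j\}$ edge-disjoint paths. Let $r_m$ and $r_l$ be the largest and smallest positive values of $r_{ij}$. Boyd and Cameron proved that the linear programming relaxation has integrality gap at most $\frac{3r_m}{2r_l}$ for even $r_m$ and at most $\frac{3r_m+1}{2r_l}$ for odd $r_m$, and gave an approximation algorithm with the same guarantee. We prove these bounds from first principles, using two exchange arguments and one induction. The proof needs no splitting-off, no duality, and no description of the spanning tree or $T$-join polyhedron.

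## 1 Introduction

A communication or transportation network should keep its important centres connected when some links fail. If parallel links may be built, there is a natural way to achieve this: connect the centres by a cheap tree, add a cheap set of links that makes every degree even, and duplicate both as often as necessary. The construction is simple, but the usual analysis of its cost against the linear programming bound rests on several substantial theorems. This paper gives an analysis that needs none of them.

### 1.1 The Multi-SNDP Problem

For a graph $G=(V,E)$ and $S\subseteq V$, the cut $\delta(S)$ consists of the edges with exactly one end in $S$. We say that it *splits* a set $R\subseteq V$ if both $S$ and $V\setminus S$ meet $R$.

An instance of the *multi-survivable network design problem* (multi-SNDP) consists of a complete graph $G=(V,E)$, costs $c\in\mathbb R^E_{\ge0}$, and requirements $r_i\in\mathbb Z_{\ge0}$ for $i\in V$. A solution is a multiset of edges containing $r_{ij}=\min\{r_i,r_j\}$ edge-disjoint $i$–$j$ paths for all distinct $i,j$. Vertices with $r_i>0$ are *terminals*. We assume throughout that an instance has at least two terminals, since otherwise nothing need be bought. Put

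$$r_m=\max_{i\ne j} r_{ij},\qquad r_l=\min\{r_i : r_i>0\}.$$

Jain [8] showed that the integrality gap of the linear programming (LP) relaxation is at most $2$. Goemans and Bertsimas [6] obtained a bound that depends on the whole list of distinct requirements. Boyd and Cameron [3] proved the bound

$$\frac{\lceil 3r_m/2\rceil}{r_l},$$

which is better than both on some instances, together with a matching $O(|V|^3)$ approximation algorithm. We give a new proof of their result (Theorems 1 and 2).

### 1.2 Related Work and Overview

The tree-plus-parity construction is that of Christofides and Serdyukov, and its LP analysis is due to Wolsey [13]. The proof in [3] follows this analysis and imports three results:

- the parsimonious property [6], which is proved by splitting off edges and is used to eliminate the non-terminals;
- the description of the dominant of the spanning tree polytope (Chopra's theorem, as quoted in [3]), which bounds the tree;
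- the Edmonds–Johnson theorem on the $T$-join polyhedron [4], which bounds the parity correction.

Recent work, such as that of Fu, Klein and Koh [5], continues to use the two polyhedra in this way.

The shortest self-contained route that we know in the literature combines two separate arguments. The tree is bounded by the primal-dual method [1, 7], or by its local ratio form due to Bar-Yehuda [2]. The join is bounded using Sebő's short proof [11] of Seymour's theorem on packing $T$-cuts. For this one makes the costs even integers, subdivides the edges to obtain a bipartite graph with unit costs, and contracts the entire star of a suitable vertex. The main work is to prove that the join is still minimum after this contraction.

Our ingredients come from these sources. The degree count in Lemma 1 is the one behind [1, 2, 7]. Lemma 2 is a weighted form of Sebő's choice of a vertex at the end of a most negative path [11, 12]. Lowering the costs on a star in a minimal counterexample is a device from Schrijver's proof for the matching polyhedron [9].

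The simplification lies in how they are combined. The vertex in Lemma 2 is a leaf of *every* minimum join, so it is enough to lower the costs on its star by an arbitrarily small amount. We then contract only edges of cost zero, for which optimality is no issue. The subdivision, the star contraction and the cut packing all disappear. The same induction also bounds the tree, directly in the given graph, so the non-terminals never have to be eliminated.

Section 2 proves the two exchange lemmas. Section 3 contains the induction, the integrality gap bound and the algorithm. Section 4 gives applications.

## 2 Degrees in Minimum Cost Trees and T-joins

In this section $G=(V,E)$ is any connected graph, with parallel edges allowed but no loops. Costs and degrees of multisets of edges are counted with multiplicity. We write $\mathrm{odd}(A)$ for the set of vertices of odd degree in $A$, and $\triangle$ for symmetric difference.

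Let $\emptyset\ne R\subseteq V$. Choose a tree $M$ with vertex set $R$ and, for each $ij\in M$, an $i$–$j$ path $P_{ij}$ in $G$. We call the multiset sum $F$ of these paths an *$R$-connector*. A cheapest $R$-connector is obtained from a minimum spanning tree on $R$ under shortest-path distances. Every $R$-connector meets every cut that splits $R$. Also $\mathrm{odd}(F)\subseteq R$, since all the paths end in $R$.

**Lemma 1.** *If all costs are positive, then every cheapest $R$-connector $F$ satisfies $\sum_{v\in R}\deg_F(v)=2(|R|-1)$.*

**Proof.** Suppose that some $P_{ij}$ has an internal vertex $t\in R$. By symmetry, assume that $t$ is in the same component of $M-ij$ as $i$. Replacing $ij$ by $tj$, and $P_{ij}$ by its $t$–$j$ subpath, gives a cheaper connector, which is impossible. Hence each of the $|R|-1$ paths contributes exactly $2$ to the sum. ∎

For $T\subseteq V$ with $|T|$ even, a *$T$-join* is a set $J\subseteq E$ with $\mathrm{odd}(J)=T$. One always exists: pair up $T$ by paths and take their symmetric difference.

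**Lemma 2.** *If all costs are positive and $T\neq\emptyset$, then some vertex $v\in T$ has degree $1$ in every cheapest $T$-join.*

**Proof.** Call a vertex *wrong* for $A\subseteq E$ if it lies in $\mathrm{odd}(A)\triangle T$. The number of wrong vertices is even. Call $A$ a *near-join* if this number is $0$ or $2$. Deleting an edge at a wrong vertex corrects that vertex and changes the parity of only one other. Therefore

$$\text{a cheapest near-join has no edge at a wrong vertex.}\tag{1}$$

Fix a cheapest near-join $N$. It is not a $T$-join, since a $T$-join is non-empty and deleting any of its edges leaves a cheaper near-join. So $N$ has two wrong vertices $u$ and $v$. By (1) we have $\deg_N(v)=0$, and thus $v\in T$.

Let $J$ be any cheapest $T$-join. Since $\mathrm{odd}(J\triangle N)=\{u,v\}$, the set $J\triangle N$ contains a $u$–$v$ path $P$. Each edge of $P$ lies in exactly one of $J$ and $N$, so

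$$c(J\triangle P)+c(N\triangle P)=c(J)+c(N).$$

The set $N\triangle P$ is a $T$-join, so it costs at least $c(J)$. Hence $J\triangle P$, whose wrong vertices are $u$ and $v$, is a cheapest near-join. By (1) it has no edge at $v$. Consequently $\deg_J(v)=\deg_P(v)=1$. ∎

## 3 Integrality Gap and Approximation Algorithm

By Menger's theorem, the solutions of multi-SNDP are the integer points of the following linear program, which is its LP relaxation:

$$
\begin{aligned}
\text{minimize}\quad & c\cdot x\\
\text{subject to}\quad & x(\delta(S))\ \ge\ \max_{i\in S,\ j\notin S} r_{ij} &&\text{for all } \emptyset\ne S\subsetneq V,\\
& x_e\ \ge\ 0 &&\text{for all } e\in E.
\end{aligned}\tag{2}
$$

Here $x(A)=\sum_{e\in A}x_e$. Let $\mathit{opt}$ and $\mathit{opt}_{LP}$ denote the integer and fractional optimal values.

Say that $y\in\mathbb R^E_{\ge0}$ *covers* $R$ if $y(\delta(S))\ge1$ for every cut that splits $R$. The next proposition turns the two degree bounds into cost bounds.

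**Proposition 1.** *Let $G=(V,E)$ be a connected graph as in Section 2, let $c\in\mathbb R^E_{\ge0}$, and let $y$ cover a non-empty set $R\subseteq V$. Then:*

*(a) a cheapest $R$-connector costs at most $2\,c\cdot y$;*

*(b) for each $T\subseteq R$ with $|T|$ even, a cheapest $T$-join costs at most $c\cdot y$.*

**Proof.** We treat both parts together. In (a), a *candidate* is an $R$-connector and $\alpha=2$. In (b), a candidate is a $T$-join and $\alpha=1$. There are finitely many candidates. Let $f(c)$ be the least cost of one, and put

$$g(c)=f(c)-\alpha\,c\cdot y.$$

We show by induction on $|V|$ that $g(c)\le0$ for all $c\ge0$. If $|R|=1$, or if $T=\emptyset$ in (b), then $f=0$. This includes the case $|V|=1$. So assume that $|R|\ge2$ and, in (b), that $T\ne\emptyset$.

Suppose that $g$ takes a value $\gamma>0$. Since $g$ is continuous, the set $\{c\ge0: g(c)\ge\gamma\}$ is closed, and we can choose $c$ in it with $c(E)$ minimum.

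*Case 1: some edge $e$ has cost zero.* Contract $e$ and delete loops. Put the new vertex in $R$ if at least one end of $e$ was in $R$, and in $T$ if exactly one end was in $T$. Every cut of the new graph is a cut of $G$, so the restriction of $y$ covers the new $R$. By induction, the new graph has a candidate of cost at most $\alpha\,c\cdot y$.

This candidate extends to $G$ using only copies of $e$. For a join, add $e$ if its ends have the wrong parity. For a connector, insert $e$ into the paths where needed, and use $e$ as one further path if both its ends are in $R$. Thus $g(c)\le0$, a contradiction.

*Case 2: all costs are positive.* Let $U=R$ in (a). Let $U=\{v\}$ in (b), where $v$ is given by Lemma 2. For each edge $e$, let $a_e$ be the number of its ends in $U$. By Lemma 1 or Lemma 2, every $c$-cheapest candidate $A$ satisfies

$$a(A)=\sum_{w\in U}\deg_A(w)\ \le\ \alpha|U|\ \le\ \alpha\sum_{w\in U}y(\delta(\{w\}))=\alpha\,a\cdot y. \tag{3}$$

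The second inequality holds because each $\delta(\{w\})$ with $w\in U$ splits $R$.

Choose $\varepsilon>0$ so small that $c'=c-\varepsilon a$ is non-negative and every $c'$-cheapest candidate is also $c$-cheapest. This is possible because there are finitely many candidates. For a $c'$-cheapest candidate $A$, inequality (3) gives

$$g(c')=g(c)+\varepsilon\big(\alpha\,a\cdot y-a(A)\big)\ \ge\ \gamma.$$

But $c'(E)<c(E)$, contrary to the choice of $c$. ∎

We now build the network. Given $R$ and an integer $k\ge1$, let $F$ be a cheapest $R$-connector, let $J$ be a cheapest $\mathrm{odd}(F)$-join, and form the multiset

$$K=\lceil k/2\rceil\,F+\lfloor k/2\rfloor\,J. \tag{4}$$

**Proposition 2.** *The multiset $K$ has at least $k$ edges in every cut that splits $R$. If $y$ covers $R$, then $c(K)\le\lceil 3k/2\rceil\,c\cdot y$.*

**Proof.** A cut that splits $R$ contains an edge of $F$. All degrees in $F+J$ are even, so the cut contains an even number of edges of $F+J$, and hence at least two. The multiset $K$ consists of $\lfloor k/2\rfloor$ copies of $F+J$, together with one more copy of $F$ when $k$ is odd. This proves the first statement.

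Since $\mathrm{odd}(F)\subseteq R$, Proposition 1 gives

$$c(K)\le\big(2\lceil k/2\rceil+\lfloor k/2\rfloor\big)\,c\cdot y=\lceil 3k/2\rceil\,c\cdot y. \qquad ∎$$

**Theorem 1.** *For every instance of multi-SNDP with at least two terminals,*

$$\mathit{opt}\ \le\ \frac{\lceil 3r_m/2\rceil}{r_l}\,\mathit{opt}_{LP}.$$

*That is, the integrality gap of (2) is at most $\frac32\frac{r_m}{r_l}$ for even $r_m$, and at most $\frac32\frac{r_m}{r_l}+\frac1{2r_l}$ for odd $r_m$.*

**Proof.** Let $R$ be the set of terminals and let $x$ be an optimal solution of (2). A cut that splits $R$ has requirement between $r_l$ and $r_m$, and every other cut has requirement $0$. Hence $x/r_l$ covers $R$. By Proposition 2 with $k=r_m$, the multiset $K$ is feasible and costs at most $\lceil 3r_m/2\rceil\,c\cdot x/r_l$. ∎

The bound increases with $r_m$, so it also holds if $r_m$ is taken to be $\max_i r_i$.

The network in this proof can be computed without solving (2).

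**Input:** An instance of multi-SNDP with terminal set $R$, where $|R|\ge2$.

**Output:** A feasible multiset $K$, given by its edge multiplicities.

- **A0.** Compute shortest paths in $G$ between all pairs of terminals.
- **A1.** Find a minimum spanning tree $M$ on $R$ for these distances. Let $F$ be the sum of the corresponding paths.
- **A2.** Find a cheapest $\mathrm{odd}(F)$-join $J$ in $G$.
- **A3.** Return $K$ as in (4), with $k=r_m$.

**Theorem 2.** *On an instance with $n$ vertices and at least two terminals, the algorithm uses $O(n^3)$ arithmetic operations. It returns a solution that is $r_m$-edge-connected between the terminals and has cost at most*

$$\frac{\lceil 3r_m/2\rceil}{r_l}\,\mathit{opt}_{LP}\ \le\ \frac{\lceil 3r_m/2\rceil}{r_l}\,\mathit{opt}.$$

**Proof.** The connectivity and cost were established in Proposition 2 and the proof of Theorem 1. For non-negative costs, all-pairs shortest paths, a minimum spanning tree and a minimum cost $T$-join can each be computed in $O(n^3)$ operations; see [4] and [10, Chapters 8, 29 and 50]. ∎

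These standard algorithms are used only for the running time, and Theorem 1 does not depend on them.

The algorithm is that of [3], except that the join there is computed in the complete graph on $R$ with shortest-path costs. Our bound covers that version too. Indeed, $\mathrm{odd}(F)=\mathrm{odd}(M)$, and $J$ contains edge-disjoint paths pairing up this set. The pairs form an $\mathrm{odd}(M)$-join of cost at most $c(J)$ in the complete graph on $R$.

## 4 Application to Multi-kEC and to Layered Requirements

When all positive requirements equal $k$, multi-SNDP is the Steiner $k$-edge-connected multi-subgraph problem. When in addition every vertex is a terminal, it is known as multi-$k$EC. For both problems, Theorems 1 and 2 give the ratio $\frac32$ for even $k$ and $\frac32+\frac1{2k}$ for odd $k$.

Proposition 2 can also be applied in layers, following Goemans and Bertsimas [6].

**Corollary 1.** *Consider an instance with at least two terminals. Let $0=k_0<k_1<\dots<k_q=r_m$ be integers, and let $\ell_t$ be the smallest requirement $r_i$ exceeding $k_{t-1}$. Then*

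$$\mathit{opt}\ \le\ \sum_{t=1}^q\frac{\lceil 3(k_t-k_{t-1})/2\rceil}{\ell_t}\ \mathit{opt}_{LP}.$$

**Proof.** Let $x$ be optimal for (2), and put $R_t=\{i:r_i>k_{t-1}\}$. Then $x/\ell_t$ covers $R_t$. Apply Proposition 2 to each $R_t$ with $k=k_t-k_{t-1}$, and add the resulting multisets. The sum has cost within the stated bound.

To check feasibility, suppose that $r_{ij}>0$, and let $s$ be least with $k_s\ge r_{ij}$. Both $i$ and $j$ lie in $R_1,\dots,R_s$. So every cut separating them receives at least $\sum_{t\le s}(k_t-k_{t-1})=k_s\ge r_{ij}$ edges. ∎

The choice $q=1$ is Theorem 1. Taking $k_1,\dots,k_q$ to be the distinct positive values of $r_{ij}$ gives $\ell_t=k_t$, and recovers the bound of [6].
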